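\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\Poi}{\mathrm{Poi}}
\begin{document}
\title{Limit Laws for Switching Between Policies in Target Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit Laws for Switching Between Policies}
\institute{}
\maketitle

\begin{abstract}
In target class classification, a policy moves objects from class to class, and it is valid when its transition graph is a tree oriented towards the target. We determine what is gained by combining $m\ge2$ independent uniformly random policies on $n$ classes, when an object may change its policy at most $k$ times. If at least one policy is valid and $k$ is fixed, the time to reach the target drops from $\sqrt n$ to $n^{1/(k+2)}$, with an explicit hypergeometric limit law. We find the limit law for every growing budget $k=k(n)$ as well, and show that the restriction disappears around $k=(1-1/m)\log_m n$. If the policies are arbitrary mappings, the proportion of classes that can reach the target jumps from $0$ to $1$, if it does so at all, at $k=\log_2\log n+O(1)$. We give the law of the position of this jump.
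\end{abstract}

\section{Introduction}

Target class classification ($TCC$) aims to bring every object to one distinguished class by repeated actions. Aslanyan and Sahakyan \cite{AS} described the transition graphs of this process. The graph of one deterministic policy consists of a tree oriented towards the target, together with defective components that end in loops or cycles. They also decomposed the graph formed by several policies, and asked whether these policies can be combined into an optimal strategy.

This structural description does not say how much a combination gains, or what it costs. In the medical interpretation of \cite{AS}, the policies belong to different institutions, so each change of policy is a transfer of the patient. We therefore ask how fast the target can be reached with at most $k$ changes, and we answer this for uniformly random policies. The main result is a limit law that covers all budgets $k\ge1$ as soon as one policy is valid. It shows that the proportion of classes served by a given time stays random in the limit, and it identifies its distribution.

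The problem has several associations with earlier work. The closest is with typical distances in random digraphs, where switching is free. For random automata, their first order was found in \cite{ABP,CD}. A limit law, in terms of branching process martingales, was proved in \cite{HO} for the directed configuration model. The special case of our Theorem 1 with no valid policy and no restriction on switching is the analogue of that law. Unions of random spanning trees were studied, again with free switching, in \cite{GRV}.

A second association is with colour constraints. Bennett, Frieze and Pegden \cite{BFP} found the first order of the cheapest path with at most $\alpha\log n$ red edges in a randomly coloured and weighted complete graph. Don and Zantema \cite{DZ} studied the number of letter switches in synchronizing words in the worst case. We know of no earlier limit law for distances under a bound on switches.

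A third association is with infinite-mean branching processes, which are known to produce $\log\log n$ distances in graphs with infinite-variance degrees \cite{HHZ}. The same mechanism appears in our Theorem 2, although the degrees here have light tails.

Section 2 defines the model and gives the supporting statements $P1$--$P4$. Section 3 recalls the two known extreme cases. It then proves Theorem 1, on the time needed with a given budget, and Theorem 2, on the budget needed when no policy is assumed valid.

\section{Combined policies and the related technique}

\subsection{Random transition graphs, definitions}

Let $V$ be a set of $n$ classes with target $v_0$. A \emph{policy} is a map $f:V\setminus\{v_0\}\to V$, identified with its arcs $v\to f(v)$. It is \emph{valid} if these arcs form a tree oriented towards $v_0$. Fix $m\ge2$ and $0\le q\le m$. The policies $f_1,\dots,f_m$ are independent. The first $q$ are uniform among valid policies, and the others are uniform among all policies.

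A word $w$ over $\{1,\dots,m\}$ moves a vertex by applying the corresponding policies from left to right. A \emph{run} is a maximal block of equal letters, and the number of \emph{switches} $\sw(w)$ is the number of runs minus one. Let $\mathcal W(t,k)$ be the set of nonempty words of length at most $t$ with at most $k$ switches, where $k=\infty$ is allowed.

Let $d_k(v)$ be the least length of a word with at most $k$ switches that leads $v$ to $v_0$. We put $d_k(v_0)=0$, and $d_k(v)=\infty$ if there is no such word. Define
\[
F(t,k)=\frac1n|\{v:d_k(v)\le t\}|,\qquad F(k)=\frac1n|\{v:d_k(v)<\infty\}|.
\]
We write $d_k=d_k(x)$, where $x$ is a uniform vertex independent of the policies.

Give a word the weight $\mu(w)=1+\ell$ if its last run is $i^\ell$ with $i\le q$, and $\mu(w)=1$ otherwise. The size and the total weight of $\mathcal W(t,k)$ are
\begin{align}
N(t,k)&=m\sum_{j=0}^k(m-1)^j\binom{t}{j+1},\notag\\
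M(t,k)&=N(t,k)+\frac qm\sum_{r=1}^tN(r,k)
=N(t,k)+q\sum_{j=0}^k(m-1)^j\binom{t+1}{j+2}.\label{M}
\end{align}
Indeed, the words whose last run is longer than $r$ correspond bijectively to $\mathcal W(t-r,k)$.

We use the series ${}_0F_1(;b;y)=\sum_{j\ge0}y^j/(j!\,b(b+1)\cdots(b+j-1))$ and the increasing sequence $\sigma(r)=r!\,e^rr^{-r}\sim\sqrt{2\pi r}$. The symbols $O_P$ and $o_P$ denote orders in probability.

\subsection{Forests and mappings, properties}

A \emph{forest} is a set of arcs on $V$ with no loop or cycle, no arc leaving $v_0$, and at most one arc leaving any other vertex. The first statement is the weighted Cayley formula \cite{Moon}, applied to the components of a forest.

\medskip
{\bf P1.} Let a forest have $r+1$ components, let $H\subseteq V$, and let $h_0$ vertices of $H$ lie in the component of $v_0$. Exactly $h_0|H|^{r-1}$ valid policies contain the forest and have all their other arcs ending in $H$.

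\medskip
Taking $H=V$ gives $P2$. Since adding an arc cannot decrease $h_0$, we also get $P3$.

\medskip
{\bf P2.} A uniform valid policy contains a given forest of $j$ arcs with probability $sn^{-j}$, where $s$ is the size of the component of $v_0$.

\medskip
{\bf P3.} Let $f$ be uniform among the policies counted in $P1$, and let $v\ne v_0$ have no outgoing arc in the forest. Then $\PP(f(v)=v')\ge1/|H|$ for every $v'\in H$ outside the component of $v$.

\medskip
Let $X$ be the number of words in $\mathcal W(t,k)$ that lead $x$ to $v_0$ along a simple path. Erasing a closed subwalk increases neither the length nor the number of switches. So, for $x\ne v_0$, we have $d_k\le t$ exactly when $X>0$. A word $w$ has at most $n^{|w|-1}$ possible simple paths from $x$ to $v_0$, and by $P2$ each is present with probability $\mu(w)n^{-|w|}$. Hence
\begin{equation}\label{first}
\EE X\le M(t,k)/n.
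\end{equation}

The last statement is needed only for Theorem 2. Let $B(s)$ be the generating function of the total size of a Galton--Watson tree with $\Poi(1)$ offspring. It satisfies $B=se^{B-1}$, and $1-B(e^{-\tau})\asymp\sqrt\tau$ for $0<\tau\le1$.

\medskip
{\bf P4.} Take $a\ge1$ \emph{seeds} and $r$ other vertices. Map each of the latter independently and uniformly to one of the $a+r$ vertices, and let $Q$ count those whose trajectory reaches a seed. For fixed $a$ and $r\to\infty$, the generating function of $Q$ tends to $e^{a(B(s)-1)}$. Moreover, with an absolute constant $C$,
\[
\PP(Q\ge La^2)\le\frac C{\sqrt L}\quad(L\ge1),\qquad
\PP(Q\le a^2/L)\le\frac C{\sqrt L}\quad(2\le L\le a^2\le r).
\]

To see this, count forests as in \cite{Bur}. For $0\le y\le r$,
\begin{align*}
\PP(Q=y)&=\binom ry\frac{a(a+y)^{y-1}(r-y)^{r-y}}{(a+r)^r}\\
&=\frac{a(a+y)^{y-1}e^{-a-y}}{y!}\cdot\frac{\sigma(r)\,e^a}{\sigma(r-y)(1+a/r)^r}.
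\end{align*}
The first factor is the Borel--Tanner law, with generating function $e^{a(B(s)-1)}$. The second is at least $1$, tends to $1$ for fixed $a$ and $y$, and is bounded when $a^2\le r$ and $y\le r/2$. It therefore suffices to prove both tail bounds for a Borel--Tanner variable $Q^*$. They follow from Markov's inequality applied to $1-e^{-Q^*/(La^2)}$ and to $e^{-LQ^*/a^2}$.

\section{Switching properties of $TCC$ graphs}

Two extreme cases are known. Let $\eta\in(0,1)$ solve $\eta=e^{m(\eta-1)}$.

\medskip
{\bf T1.} (No switches; the Rayleigh law of \cite{MM}, applied to each tree.) If $q\ge1$, then $\PP(d_0>s\sqrt n)\to e^{-qs^2/2}$.

\medskip
{\bf T2.} (Free switching; \cite{ABP,CD}.) If $q=0$, then $\PP(d_\infty<\infty)\to1-\eta$, and on this event $d_\infty/\log_mn\to1$ in probability.

\medskip
Our first result treats the budgets in between. It shows that the right clock is $M(t,k)/n$. The limits $\rho$ and $b$ in its statement always exist along subsequences.

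\begin{theorem}
Let $k=k(n)\ge1$ and $t=t(n)$ satisfy
\[
M(t,k)/n\to\lambda\in(0,\infty),\qquad \min(k/t,\,1-1/m)\to\rho .
\]
In each of the two cases below, $F(t,k)$ converges in distribution to $1-e^{-\lambda W}$, where $W\ge0$ has mean one and Laplace transform $\Psi$. In particular, $\PP(d_k>t)\to\Psi(\lambda)$.

{\rm(a)} If $\rho=0$, $q\ge1$ and $(k+1)/(k+2)\to b$, then
\begin{equation}\label{Psia}
\Psi(\lambda)={}_0F_1\Big(;b;\frac{b\lambda}{2q}\Big)^{-2q}.
\end{equation}
For $k\to\infty$ this equals $I_0(\sqrt{2\lambda/q})^{-2q}$, where $I_0$ is the modified Bessel function.

{\rm(b)} If $\rho>0$, put $\kappa_0=1-\rho$, $\kappa_1=\rho/(m-1)$ and $\theta=\lambda/(m+q/\rho)$. Then
\begin{equation}\label{Psib}
\Psi(\lambda)=e^{m(\psi(\theta)-1)}\prod_{r\ge0}\psi(\kappa_0^r\theta)^q,
\end{equation}
where $\psi$ is the unique Laplace transform of a mean-one law on $[0,\infty)$ such that
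\begin{equation}\label{psi}
\log\psi(s)=\psi(\kappa_0s)-1+(m-1)(\psi(\kappa_1s)-1).
\end{equation}
\end{theorem}

\begin{proof}
We call case (a) \emph{sparse} and case (b) \emph{dense}. We expose a neighbourhood of the target and construct an almost Poisson family of paths into it. This family exhausts the bound \eqref{first}, so all other paths are negligible.

\medskip
$\alpha)$ \emph{Counting words.} Clearly $t\to\infty$. In both cases $M(t,k)\ge\binom t3$ for large $n$, so $t=O(n^{1/3})$.

In the sparse case, each term of the binomial sums defining $N$ and $M$ is $O(k/t)$ times the next one. Therefore
\begin{equation}\label{sparse}
M(t,k)\sim q(m-1)^k\binom{t+1}{k+2},\qquad \sum_{r\le t}N(r,k-1)=o(n).
\end{equation}

In the dense case, choose $j\le k$ at random with weights $(m-1)^j\binom t{j+1}$. Consecutive weights have ratio $(m-1)(t-j)/(j+1)$, so $j/t\to\rho$ in probability. Hence
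\[
N(t-1,k)/N(t,k)=\EE\big(1-(j+1)/t\big)\to\kappa_0 .
\]
The identity $N(t,k)=m+N(t-1,k)+(m-1)N(t-1,k-1)$ then gives $N(t-1,k-1)/N(t,k)\to\kappa_1$.

The same argument applies along subsequences with any $r\to\infty$, $r\le t$, in place of $t$, and $k/r\ge k/t$. Thus there is a constant $r_0$ such that $N(r-1,k)\le(1-\rho/2)N(r,k)$ for $r_0\le r\le t$ and large $n$. By dominated convergence, $M(t,k)/N(t,k)\to1+q/(m\rho)$. So, for fixed $0\le j\le r$,
\begin{equation}\label{dense}
\frac{N(t-r,k-j)}{mn}\to\theta\kappa_0^{r-j}\kappa_1^j,
\quad\text{and}\quad
\lim_{R\to\infty}\limsup_n\frac1n\sum_{s\le t-R}N(s,k)=0 .
\end{equation}

\medskip
$\beta)$ \emph{The neighbourhood of the target.} Let $D_u$ be the set of vertices that the word $u$ leads to $v_0$. Thus $D_\emptyset=\{v_0\}$ and $D_{iu}=f_i^{-1}(D_u)$. We define a set $\mathcal U$ of words, and a set $\mathcal S$ of pairs $(p,u)$ with $p$ nonempty, $u\in\mathcal U$ and $pu\in\mathcal W(t,k)$.
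\begin{itemize}
\item In the sparse case, $\mathcal U=\{i^\ell:i\le q,\ 0\le\ell\le t\}$. The set $\mathcal S$ consists of the pairs in which $\sw(pu)=k$ and $u$ is the last run of $pu$.
\item In the dense case, fix $R\ge1$ and let $\mathcal U$ consist of all words of length at most $R$. The set $\mathcal S$ consists of the pairs with $|u|=R$.
\end{itemize}
Different pairs give different words $pu$. Put
\[
P_i=\bigcup_{u:\,iu\in\mathcal U}D_u,\qquad H_i=V\setminus P_i,\qquad K_i=\{v_0\}\cup P_i\cup f_i^{-1}(P_i).
\]
In the \emph{first stage} we expose, for each $i$, all arcs of $f_i$ that end in $P_i$. Call this information $\mathcal B$. Given $\mathcal B$, the policies remain independent. Each is uniform in its class, subject to containing its exposed arcs and having all other arcs end in $H_i$.

Let $D_u^\circ$ be the set of vertices of $D_u$ that lie in no $D_{u'}$ with $u'\in\mathcal U\setminus\{u\}$, and put
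\[
\Lambda=\frac1n\sum_{(p,u)\in\mathcal S}|D_u^\circ| .
\]
If $(p,u)\in\mathcal S$ and $p$ ends with $i$, then $iu\notin\mathcal U$, so $D_u^\circ\subseteq H_i$. Also, the path traced by $u$ from a vertex of $D^\circ_u$ is simple. In the sparse case it is a tree path. In the dense case, erasing a closed subwalk would give a shorter word of $\mathcal U$.

\medskip
$\gamma)$ \emph{The limit of $\Lambda$ in the sparse case.} By $P2$, $\EE|D_{i^\ell}|\le\ell+1$ for $i\le q$. By independence and symmetry, a vertex of $D_{i^\ell}$ with $\ell\ge1$ is exposed in another tree with probability $O(t^2/n)$. Counting the words $p$, we get
\[
\Lambda=\sum_{i\le q}\sum_{\ell=1}^ta_\ell|D_{i^\ell}|+o_P(1),\qquad a_\ell=\frac{(m-1)^k}n\binom{t-\ell}k .
\]

We compare the level sizes of one tree with the chain $Z_0=1$, $Z_{\ell+1}=1+\Poi(Z_\ell)$, which is known to describe them at bounded depth \cite{Gri}. Take positive integers $z_0=1,z_1,\dots,z_t$ with sum at most $n$. Put $S=z_0+\dots+z_{t-1}$, $n_1=n-S$ and $\Pi=\prod_{\ell=1}^tz_{\ell-1}^{z_\ell}/z_\ell!$. The chain takes these values with probability $z_te^{-S}\Pi$. By $P1$, the level sizes take them with probability
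\[
\frac{(n-1)!\;\Pi\,z_t\,n_1^{n_1-z_t-1}}{(n_1-z_t)!\;n^{n-2}}
=z_te^{-S}\Pi\cdot\frac{n\sigma(n)}{n_1\sigma(n_1)}\prod_{j=0}^{z_t-1}\Big(1-\frac j{n_1}\Big).
\]
For the chain, $S=O_P(t^2)=o_P(n)$ and $Z_t=O_P(t)=o_P(\sqrt n)$. So the ratio of the two probabilities tends to $1$ in probability, and the total variation distance between the two laws tends to $0$.

Put $a_\ell=0$ outside $1\le\ell\le t$. Define $c_\ell=0$ for $\ell>t$ and $c_\ell=a_\ell+1-e^{-c_{\ell+1}}$ otherwise. Successive conditioning gives
\[
\EE\exp\Big(-\sum_\ell a_\ell Z_\ell\Big)=\exp\Big(-\sum_{\ell\ge0}c_\ell\Big).
\]
Let $h=t/(k+2)$, which tends to infinity. Either $k$ is eventually constant or $k\to\infty$. In the first case put $g(s)=(1-\frac s{k+2})_+^k$ and $\bar g(s)=(1-\frac s{k+2})_+^{k+2}$. In the second put $g(s)=\bar g(s)=e^{-s}$. We have
\[
\binom tk\Big/\binom{t+1}{k+2}\sim\frac b{h^2},\qquad
\binom{t-\ell}k\Big/\binom tk=\prod_{j=0}^{k-1}\Big(1-\frac\ell{t-j}\Big)_+\le e^{-\ell/(3h)} .
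\]
With \eqref{sparse}, this gives $h^2a_{\lfloor sh\rfloor}\to(b\lambda/q)g(s)$ for $s>0$, and $a_\ell=O(h^{-2}e^{-\ell/(3h)})$. Consequently
\[
0\le c_\ell\le\sum_{j\ge\ell}a_j=O(h^{-1}e^{-\ell/(3h)}),\qquad
c_\ell-c_{\ell+1}=a_\ell-\tfrac12c_{\ell+1}^2+O(c_{\ell+1}^3).
\]
The linear interpolations of the functions $\ell/h\mapsto hc_\ell$ are thus uniformly Lipschitz and $O(e^{-s/3})$. Every subsequential limit $U$ satisfies
\[
U(s)=\int_s^\infty\Big(\frac{b\lambda}qg-\frac{U^2}2\Big),\qquad U\ge0,\qquad U(\infty)=0 .
\]
This problem has at most one solution. Indeed, two solutions satisfy $(U_1-U_2)'=(U_1-U_2)(U_1+U_2)/2$, so $|U_1-U_2|$ is nondecreasing and vanishes at infinity.

Let $\varphi(s)={}_0F_1(;b;b\lambda\bar g(s)/(2q))$. Since $(\bar g^j)''=j(j-1+b)\,g\,\bar g^{j-1}$, we have $\varphi''=(b\lambda/(2q))g\varphi$. Hence $U=-2\varphi'/\varphi$ is the solution, and
\[
\sum_\ell c_\ell\to\int_0^\infty U=2\log\varphi(0).
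\]
Multiplying all $a_\ell$ by $\tau>0$ replaces $\lambda$ by $\tau\lambda$, and the $q$ trees are independent. Thus $\EE e^{-\tau\Lambda}\to\Psi(\tau\lambda)$, with $\Psi$ as in \eqref{Psia}. By the continuity theorem, $\Lambda\to\lambda W$ in distribution, and $\EE W=-\Psi'(0)=1$.

\medskip
$\delta)$ \emph{The limit of $\Lambda$ in the dense case.} Fix integers $z_u\ge0$ for $u\in\mathcal U$, with $z_\emptyset=1$. Put $S=\sum_{|u|<R}z_u$ and $j_i=\sum_{|u|<R}z_{iu}$. The number of first-stage outcomes in which the sets $D_u$ are disjoint and have these sizes is
\[
(1+o(1))\,n^{j_1+\dots+j_m}\prod_{iu\in\mathcal U}z_u^{z_{iu}}/z_{iu}! .
\]
For $i\le q$, by $P1$, the policy $f_i$ agrees with such an outcome with probability $z_{i^R}(n-S)^{n-2-j_i}/n^{n-2}$. For $i>q$ the probability is $(n-S)^{n-1-j_i}/n^{n-1}$. The total probability therefore tends to
\[
\prod_{i\le q}z_{i^R}\prod_{iu\in\mathcal U}e^{-z_u}z_u^{z_{iu}}/z_{iu}! .
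\]
This is the law of the branching process with $Z_\emptyset=1$ in which $Z_{iu}$ is $\Poi(Z_u)$, plus one immigrant when $iu$ is a power of a letter $i\le q$. These limits sum to one, so the sets $D_u$ are disjoint with probability tending to one.

A word $u$ of length $R$ occurs in $N(t-R+1,k-\sw(u))/m-1$ pairs of $\mathcal S$. By \eqref{dense}, $\Lambda$ converges in distribution to
\[
\Lambda_R=\theta\sum_{|u|=R}\kappa_0^{R-1-\sw(u)}\kappa_1^{\sw(u)}Z_u .
\]

To let $R\to\infty$, we use an additive martingale as in \cite{Big}. Start from one individual of weight $1$. Let every individual have $\Poi(1)$ children of relative weight $\kappa_0$ and $\Poi(m-1)$ children of relative weight $\kappa_1$. The total weight $Y_r$ of generation $r$ is a mean-one martingale. Its $r$-th increment has variance $(\kappa_0^2+(m-1)\kappa_1^2)^r$, which is summable. So $Y_r$ converges in $L^2$, and conditioning on the first generation shows that the Laplace transform of the limit satisfies \eqref{psi}.

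For two mean-one solutions of \eqref{psi}, the function $\Delta(s)=|\psi_1(s)-\psi_2(s)|/s$ satisfies $\Delta(s)\le\max(\Delta(\kappa_0s),\Delta(\kappa_1s))$ and $\Delta(0+)=0$. Hence the solution is unique.

Splitting the population among the Poisson children of the root and the immigrants, we obtain
\[
\Lambda_R/\theta=\sum_{j=1}^{\Poi(m)}Y^{(j)}_{R-1}+\sum_{i\le q}\sum_{r=0}^{R-1}\kappa_0^r\,Y^{(i,r)}_{R-1-r},
\]
with independent copies of the martingale. The right side converges in $L^1$ to a variable of mean $m+q/\rho$. Thus $\Lambda_R\to\lambda W$ in $L^1$, where $W$ has mean one and Laplace transform \eqref{Psib}.

\medskip
$\epsilon)$ \emph{Paths from two starting vertices.} With probability tending to one, all $|H_i|\ge n/2$. We work on this event, and set the counts $X^*_\iota,X'_\iota$ defined below to zero outside it.

Let $x_1,x_2$ be independent copies of $x$, and let $X_1,X_2$ be their counts from \eqref{first}. A \emph{node} is a pair $(\iota,p)$, where $\iota\in\{1,2\}$ and $p$ is a possibly empty prefix of the first word of a pair in $\mathcal S$. Order the nodes by the length of $p$, breaking ties arbitrarily. Give them labels that are independent given $\mathcal B$: the label $\xi(\iota,\emptyset)$ is $x_\iota$, and $\xi(\iota,pi)$ is uniform on $H_i$.

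A node is \emph{fresh} if its label differs from all earlier labels. The node $(\iota,\emptyset)$ is \emph{live} if it is fresh. The node $(\iota,pi)$ is \emph{open} if $(\iota,p)$ is live and $v=\xi(\iota,p)\notin K_i$. It is \emph{live} if it is open and fresh.

In the \emph{second stage} we visit the nodes in order, and at each open node we expose $f_i(v)$. This arc is new, because $v\notin K_i$ and live nodes have distinct labels. We claim that the arc and the label can be generated together so that $f_i(v)=\xi(\iota,pi)$ whenever the label is fresh.

For $i>q$, both are uniform on $H_i$. Let $i\le q$. No exposed arc of $f_i$ leads out of $P_i$, and $v\notin P_i$. Hence the component of $v$ in the exposed forest of $f_i$ contains no first-stage arc, and it consists of earlier labels. By $P3$, $f_i(v)$ takes each fresh value in $H_i$ with probability at least $1/|H_i|$, which proves the claim. At the end we complete the policies according to their conditional laws.

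Let $X_\iota^*$ count the pairs $(p,u)\in\mathcal S$ with $\xi(\iota,p)\in D_u^\circ$. Let $X'_\iota$ count those for which, in addition, $(\iota,p)$ is live and no label of a proper prefix of $p$ lies on the path traced by $u$ from $\xi(\iota,p)$. Each of the latter pairs gives a simple path from $x_\iota$ to $v_0$. Therefore
\begin{equation}\label{sand}
X'_\iota\le\min(X_\iota,X^*_\iota).
\end{equation}
Given $\mathcal B$, the variables $X_1^*$ and $X_2^*$ are independent. Each is a sum over $p$ of independent indicators, whose means are uniformly $O_P(t^2/n)$. Since $D_u^\circ\subseteq H_i$ for the last letter $i$ of $p$,
\begin{equation}\label{poi}
\EE(X^*_\iota\mid\mathcal B)=\Lambda+o_P(1),\qquad \PP(X^*_\iota=0\mid\mathcal B)=e^{-\Lambda}+o_P(1).
\end{equation}

Fix $(p,u)\in\mathcal S$ with $p=p_1\cdots p_s$. Condition on $\mathcal B$ and on a value of $\xi(\iota,p)$ in $D_u^\circ$. Let $\nu_r$ be the number of nodes of length at most $r$. The probability that the pair is not counted in $X_\iota'$ is at most
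\begin{equation}\label{loss}
\frac2n\bigg(\sum_{r=0}^s\nu_r+t(t+1)+|K_{p_1}|+\sum_{r=1}^{s-1}|K_{p_{r+1}}\setminus P_{p_r}|\bigg).
\end{equation}
The first sum accounts for prefixes that are not fresh, the next term for labels on the final path, and the remaining terms for labels in the sets $K_i$.

In the sparse case $\nu_r\le2+2N(r,k-1)$, so the first sum is $o(n)$ by \eqref{sparse}. The set $K_i\setminus P_i$ is $D_{i^t}$ or $\{v_0\}$, so the terms with $p_{r+1}=p_r$ total $O_P(t^2)$. The other $k$ terms involving the sets $K_i$ total $O_P(kt^2)$, and $kt^2=o(t^3)=o(n)$.

In the dense case $\nu_r\le2+2N(r,k)$, $s\le t-R$ and $|K_i|=O_P(1)$, so \eqref{dense} applies.

Thus \eqref{loss} is at most $\omega+o_P(1)$, uniformly over $\mathcal S$. Here $\omega=0$ in the sparse case, while in the dense case $\omega$ is a constant that tends to $0$ as $R\to\infty$.

\medskip
$\zeta)$ \emph{No other paths matter.} Let $\Lambda'$ be the limit of $\Lambda$ in distribution, that is, $\lambda W$ or $\Lambda_R$. By \eqref{poi}, \eqref{loss} and Fatou's lemma,
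\[
\liminf\EE X'_\iota\ge(1-\omega)\EE\Lambda',\qquad \limsup\PP(X'_\iota\ne X^*_\iota)\le\omega\,\EE\Lambda' .
\]
By \eqref{sand}, $\PP(X_\iota\ne X'_\iota)\le\EE X_\iota-\EE X'_\iota$. Together with \eqref{first}, this gives
\[
\limsup\PP(X_\iota\ne X^*_\iota)\le\omega':=\lambda-(1-2\omega)\EE\Lambda' .
\]
Here $\omega'=0$ in the sparse case, and $\omega'\to0$ as $R\to\infty$ in the dense case. Finally, by \eqref{poi},
\begin{align*}
\EE\big(1-F(t,k)-e^{-\Lambda}\big)^2
&=\PP(X_1=X_2=0)-2\EE\big(e^{-\Lambda}\mathbf 1_{X_1=0}\big)+\EE e^{-2\Lambda}+o(1)\\
&\le4\omega'+o(1).
\end{align*}
The theorem follows from $\gamma)$ in the sparse case, and from $\delta)$, on letting $R\to\infty$, in the dense case. $\square$
\end{proof}

The equation for $\varphi$ is the Sturm--Liouville equation that Pitman and Yor \cite{PY} use for weighted integrals of squared Bessel processes; here the dimension is $4q$. In terms of the time itself, Theorem 1 has the following consequences.

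\begin{corollary}
Let $q\ge1$.

{\rm(i)} For fixed $k\ge1$, $b=(k+1)/(k+2)$ and $s>0$,
\[
\PP\big(d_k>s\,n^{1/(k+2)}\big)\to{}_0F_1\Big(;b;\frac{b\,(m-1)^ks^{k+2}}{2\,(k+2)!}\Big)^{-2q}.
\]

{\rm(ii)} If $k\to\infty$ and $k=o(\log n)$, then $d_k/(k\,n^{1/(k+2)})\to1/(e(m-1))$ in probability.

{\rm(iii)} $\PP(d_k=d_\infty)\to1$ if and only if $\big(k-(1-\frac1m)\log_mn\big)/\sqrt{\log n}\to+\infty$.
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{Psia} and \eqref{sparse}.

For (ii), take $t\sim ckn^{1/(k+2)}$ with $c>0$. Then $k/t\to0$, and \eqref{sparse} gives $(M(t,k)/n)^{1/(k+2)}\to ce(m-1)$ and $M(t+1,k)/M(t,k)\to1$. So for every $\lambda>0$ there is $t\sim kn^{1/(k+2)}/(e(m-1))$ with $M(t,k)/n\to\lambda$. Apply Theorem 1 and use $\Psi(0+)=1$ and $\Psi(\infty)=0$.

For (iii), put $t_0=\log_mn$. Pass to a subsequence along which the fractional part of $t_0$ converges and $(mk-(m-1)t_0)/\sqrt{(m-1)t_0}\to c\in[-\infty,\infty]$. For $t=\lfloor t_0\rfloor+j$ with $j$ fixed, $M(t,\infty)/n$ tends to $\lambda_0m^j$ for some $\lambda_0>0$. Also
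\[
N(t,k)=\sum_{r=1}^tm^r\,\PP\big(\mathrm{Bin}(r-1,1-1/m)\le k\big),
\]
so $M(t,k)/M(t,\infty)\to\Phi(c)$, where $\Phi$ is the standard normal distribution function. Theorem 1 with $\rho=1-1/m$, supplemented by \eqref{first} when $c=-\infty$, gives
\[
\PP(d_\infty>t)\to\Psi(\lambda_0m^j),\qquad\PP(d_k>t)\to\Psi(\Phi(c)\lambda_0m^j).
\]
Since $q\ge1$, the function \eqref{Psib} decreases strictly from $1$ to $0$. In particular, $d_\infty-t_0$ is tight. As $d_k\ge d_\infty$, the two agree with probability tending to one exactly when $\Phi(c)=1$. $\square$
\end{proof}

Part (i) separates the roles of the policies. Defective policies shorten the time through the factor $(m-1)^k$, but the shape of the law depends only on $k$ and on the number $q$ of valid ones.

We now take $q=0$, so that each policy typically has the defective components described in \cite{AS}. Switching is then needed to reach the target at all. Put $s_*=1-\eta^{(m-1)/m}$, and for $0<s<s_*$ define
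\[
J(s)=1-(1-u)e^u,\quad\text{where } u=-\frac{\log(1-s)}{m-1},
\]
and $G(s)=-\lim_{j\to\infty}2^{-j}\log J^{\circ j}(s)$. Here $J^{\circ j}$ is the $j$-th iterate of $J$.

\begin{theorem}
The function $G$ is a continuous decreasing bijection from $(0,s_*)$ to $(0,\infty)$. Let $q=0$, and let $n,k\to\infty$ with $2^{-k-1}\log n\to c\in(0,\infty)$. Then $F(k)$ converges in distribution to a variable with values in $\{0,1\}$, which equals $0$ with probability
\[
\pi(c)=\big(1-G^{-1}(c)\big)^{m/(m-1)} .
\]
This probability increases from $\eta$ to $1$ as $c$ runs from $0$ to $\infty$.
\end{theorem}

\begin{proof}
$\alpha)$ \emph{The function $G$.} We have $J=\sum_{j\ge2}(j-1)u^j/j!$. Hence $J$ is a power series in $s$ with nonnegative coefficients, starting at $s^2$. Also $J(s_*)=s_*$. So $J$ is an increasing bijection of $(0,s_*)$, and $\phi(s)=\log(J(s)/s^2)$ is bounded, continuous and increasing there. Therefore
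\[
G(s)=-\log s-\sum_{j\ge0}2^{-j-1}\phi(J^{\circ j}(s))
\]
exists, and it is continuous and strictly decreasing. It is nonnegative by definition, and hence positive. Since $G\circ J=2G$, its range is $(0,\infty)$.

\medskip
$\beta)$ \emph{Exploration by runs.} Let $A_0=\{v_0\}$ and $A_0^i=\emptyset$. Let $A_{j+1}^i$ be the set of vertices whose $f_i$-trajectory, including its start, meets $A_j$, and put $A_{j+1}=\bigcup_iA^i_{j+1}$. Then $F(k)=|A_{k+1}|/n$.

At stage $j$, expose for each $i$ the arcs of $f_i$ that end in $A_j^i$. Given these, the values $f_i(v)$ for $v\notin A_j$ are independent and uniform on $V\setminus A^i_j$. Call $A_j\setminus A_j^i$ the seeds of the letter $i$. The sets $E_i=A^i_{j+1}\setminus A_j$ are then independent. Their sizes are distributed as in $P4$, with $r=n-|A_j|$, and each is a uniform subset of $V\setminus A_j$ given its size. The seeds of $i$ at the next stage are $\bigcup_{i'}E_{i'}\setminus E_i$.

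For $j\ge1$, let $y_j=|A_j\setminus A_{j-1}|$, and let $a_j\le y_j$ be the largest number of seeds of a letter at stage $j$.

Up to a fixed stage $j_0$, the sets $E_i$ of each stage are disjoint with probability tending to one. Each new vertex is then a seed for exactly $m-1$ letters, so $a_{j_0}\ge y_{j_0}/2$. By $P4$, for fixed $j$ the variable $y_j$ converges in distribution to a variable $\hat y_j$ with generating function $(\chi^{\circ j})^{m/(m-1)}$, where $\chi(s)=e^{(m-1)(B(s)-1)}$.

We treat $\hat y_j$ by inverse iteration, following Darling \cite{Dar}. The equation for $B$ gives $\chi(1-J(s))=1-s$. Hence
\[
\EE\big(1-J^{\circ j}(s)\big)^{\hat y_j}=(1-s)^{m/(m-1)},\qquad J^{\circ j}(s)=e^{-2^j(G(s)+o(1))}.
\]
For $c'<G(s)<c''$, the variable under the expectation tends uniformly to $1$ on $\{\log\hat y_j\le2^jc'\}$, and to $0$ on $\{\log\hat y_j>2^jc''\}$. Since $\pi$ is continuous, it follows that
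\begin{equation}\label{dar}
\lim_{j\to\infty}\PP(2^{-j}\log\hat y_j\le c')=\pi(c')\qquad\text{for all }c'>0 .
\end{equation}

\medskip
$\gamma)$ \emph{Repeated squaring.} Fix a small $\varepsilon>0$. By $P4$, except with conditional probability $O(2^{-j})$,
\begin{equation}\label{up}
y_{j+1}\le m4^jy_j^2 .
\end{equation}
For a lower bound, suppose that
\begin{equation}\label{hyp}
2^j\le a_j\le n^{1/2-\varepsilon},\qquad |A_j|\le n/2 .
\end{equation}
Let the letter $i$ have $a_j$ seeds, and take $i'\ne i$. By $P4$, except with probability $O(2^{-j})$, we have $|E_i|\ge4^{-j}a_j^2$ and $|E_{i'}|\le4^jn^{1-2\varepsilon}$. Given such sizes, Markov's inequality shows that $E_{i'}$ covers more than half of $E_i$ with probability $O(4^jn^{-2\varepsilon})$. Outside these events,
\begin{equation}\label{low}
a_{j+1}\ge|E_i\setminus E_{i'}|\ge4^{-j}a_j^2/2 .
\end{equation}

Now $4^k=O(\log^2n)$. So, with probability $1-O(2^{-j_0})-o(1)$, for all $j_0\le j\le k$ the bound \eqref{up} holds, and \eqref{hyp} implies \eqref{low}. Put $\Xi=2^{-j_0}\log y_{j_0}$, with $\log0=-\infty$, and take $j_0$ large. Taking logarithms and summing the errors $O(j2^{-j})$, we obtain
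\begin{equation}\label{both}
\log y_j\le2^j(\Xi+\varepsilon c),\qquad\log a_j\ge2^j(\Xi-\varepsilon c)\qquad(j_0\le j\le k+1),
\end{equation}
where the second bound requires that \eqref{hyp} held at stages $j_0,\dots,j-1$.

\medskip
$\delta)$ \emph{The jump.} Discard the event that $|\Xi/(2^\ell c)-1|\le4\varepsilon$ for some integer $\ell\ge0$. The function $\pi$ is continuous and $\pi(\infty)=1$. So by \eqref{dar}, the probability of this event vanishes when $n\to\infty$, $j_0\to\infty$ and $\varepsilon\to0$, in this order. Recall that $\log n\sim2^{k+1}c$.

If $\Xi<c$, then \eqref{both} gives $y_j\le n^{1-2\varepsilon}$ for $j_0\le j\le k+1$. Hence $F(k)=o_P(1)$.

If $\Xi>c$, choose $\ell\ge0$ with $2^\ell c(1+4\varepsilon)<\Xi<2^{\ell+1}c(1-4\varepsilon)$, and put $j_1=k-\ell$. This index is determined at stage $j_0$, and it exceeds $j_0$ with probability tending to one. The first bound in \eqref{both} gives $y_j\le n^{1/2-\varepsilon}$ for $j_0\le j<j_1$. By induction with the second bound, \eqref{hyp} holds at all these stages, and so $a_{j_1}\ge n^{1/2+\varepsilon}$.

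Take a letter $i$ with $a=a_{j_1}$ seeds, and put $n'=n-|A^i_{j_1}|$. The $f_i$-trajectory of a vertex outside $A_{j_1}$ closes a cycle before meeting a seed with probability at most
\[
\sum_{r\ge1}\frac r{n'}\Big(1-\frac a{n'}\Big)^{r-1}=\frac{n'}{a^2}\le n^{-2\varepsilon}.
\]
Thus $|A_{j_1+1}|=n-o_P(n)$, and $F(k)=1-o_P(1)$. By \eqref{dar}, the two alternatives have limiting probabilities $\pi(c)$ and $1-\pi(c)$. $\square$
\end{proof}

\section{Conclusion}

For random policies, the gain from combining classifiers can be measured exactly. With one valid policy among them, a single switch reduces the typical time from $n^{1/2}$ to $n^{1/3}$, and about $(1-1/m)\log_mn$ switches attain the unrestricted optimum. With arbitrary policies, $\log_2\log n+O(1)$ switches repair almost all classes, except on an event of limiting probability $\eta$, on which no number of switches suffices.

Two questions are left open. Our results concern a typical class and the proportion of classes served, so they do not give the time needed by the worst class. Also, when $q=0$ and $k=o(\log n)$, Theorem 2 decides whether the target is reached but not how long this takes.

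\end{document}
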